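\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ab}{\bar\alpha}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}

\title{Adam with Stochastic Line Searches:\\ a Nearly Sharp Memory Threshold under Strong Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when Adam, with constant steps or steps selected by a stochastic line search, is stable on smooth finite sums that satisfy the strong growth condition with constant $\rho$. We consider independent mini-batches, $\beta_1\le\beta_2$, an offset $\epsilon>0$ and no bias correction. For fixed $\beta_1$, the critical second-moment memory $1/(1-\beta_2)$ in dimension $n$ is of order $1+n\rho(\rho-1)$, up to a logarithmic factor. Above it, the time average of the expected gradient norm is bounded for every maximal step size, and the gradients vanish almost surely if that step is small. Convexity is not required. Below it, constant-step Adam diverges on some interpolating problem, however small the step. The dimension dependence persists with line searches, even on least squares problems of condition number at most $7$. There, divergence occurs from suitable starting points once the averaging window contains fewer samples than there are parameters, up to a logarithmic factor. Finally, for convex interpolating sums with the PL property, we prove almost sure linear convergence of the line search variants from every starting point and for every maximal step. This needs $\beta_2$ above a second threshold, which depends on that step and on $\epsilon$.
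\end{abstract}

\section{Introduction}
\label{sec:intro}

Training a model with $n$ parameters on $N$ examples leads to the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n} f(x)=\frac1N\sum_{i=1}^N f_i(x),
\end{equation}
with smooth, possibly nonconvex terms. An over-parametrized model can fit all the examples at once, so the gradient noise disappears at the solutions. In this regime stochastic gradient descent (SGD) can converge linearly, and its step size can be found by an Armijo search on the sampled loss \cite{vaswani2019,galli2023}.

Large models, however, are mostly trained with Adam \cite{kingma}. Lapucci and Pucci \cite{lp} asked which directions can replace the stochastic gradient in a line search method, and named Adam as a target. Their theorem needs a bound on the covariance between the direction and the sampled gradient. For Adam, whose preconditioner is built from that same gradient, they leave this bound unverified.

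We show that the correlation can destroy convergence on very easy problems, and we determine when it is harmless. The deciding quantity is the \emph{memory} $1/(1-\beta_2)$ of the second-moment average. We consider constant steps, the stochastic Armijo search without momentum, and a model-based extension of the search to momentum. For independent mini-batches, $\beta_1\le\beta_2$, $\epsilon>0$ and no bias correction, we prove the following.
\begin{enumerate}[(i)]
\item Under the strong growth condition with constant $\rho$, suppose that
\begin{equation}\label{eq:intro}
\frac1{1-\beta_2}\ge C(\beta_1)\,\bigl(1+n\rho(\rho-1)\bigr).
\end{equation}
Then the time average of the expected gradient norm is bounded, whatever the maximal step. If the maximal step is small, the gradients tend to zero almost surely (Theorem~\ref{th:stable}). We assume no bound on gradients, iterates, eigenvalues or covariances.
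\item For convex terms, under interpolation and the PL condition, the two line search variants converge linearly almost surely for every maximal step, once $\beta_2$ is close enough to one (Theorem~\ref{th:linear}). The Armijo constant must exceed $1/2$ in the variant without momentum. The threshold on $\beta_2$ depends on the maximal step and on $\epsilon$, and we do not claim that it is sharp.
\item For every $n\ge2$ and $\rho>1$, the term $n\rho(\rho-1)$ in \eqref{eq:intro} is optimal up to a constant and the factor $\log(2/(1-\beta_2))$. The example uses constant steps and nonconvex interpolating terms (Theorem~\ref{th:sharp}).
\item There is one explicit family of interpolating least squares problems, with condition number at most $7$, on which all three variants can diverge. With batch size $b$, this happens when $b/(1-\beta_2)$ is smaller than $n$ by a constant times the same logarithmic factor (Theorem~\ref{th:ls}).
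\end{enumerate}
Thus, in the worst case, Adam must average over roughly as many samples as the model has parameters, even when the conditioning is excellent. SGD has no such requirement.

Section~\ref{sec:prelim} describes the algorithms and earlier results. Section~\ref{sec:setting} fixes the assumptions. Section~\ref{sec:ls} establishes the properties of the step size rules. Convergence is proved in Section~\ref{sec:conv} and divergence in Section~\ref{sec:sharp}. Section~\ref{sec:conc} concludes.

\section{Preliminaries and Related Works}
\label{sec:prelim}

Let $B_0,B_1,\dots$ be independent, uniformly drawn subsets of $\{1,\dots,N\}$ of size $b$. As in \cite{lp}, $f_k=\frac1b\sum_{i\in B_k}f_i$ is the loss sampled at iteration $k$. We write $g_k=\nabla f_k(x^k)$ and $G_k=\nabla f(x^k)$, and $\E_k$ is the expectation given $B_0,\dots,B_{k-1}$. Products, quotients, scalar functions and inequalities of vectors are taken coordinatewise.

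Fix $\beta_2\in(0,1)$, $\beta_1\in[0,\beta_2]$ and $\epsilon>0$, and put $\eta=1-\beta_2$. Starting from $m_{-1}=v_{-1}=0$, Adam computes
\begin{equation}\label{eq:adam}
\begin{gathered}
m_k=\beta_1m_{k-1}+(1-\beta_1)g_k,\qquad v_k=\beta_2v_{k-1}+\eta g_k^2,\qquad p_k=\sqrt{v_k}+\epsilon,\\
d_k=-m_k/p_k,\qquad x^{k+1}=x^k+\alpha_kd_k .
\end{gathered}
\end{equation}
Let $Q_k=-m_k^Td_k\ge0$ and let $\ab>0$ be the maximal step. We study three rules.
\begin{enumerate}
\item[(C)] \emph{Constant step}: $\alpha_k=\ab$.
\item[(A)] \emph{Armijo search}, for $\beta_1=0$. Given $\gamma,\delta\in(0,1)$, $\alpha_k$ is the largest $\alpha\in\{\ab,\delta\ab,\delta^2\ab,\dots\}$ with
\[
f_k(x^k+\alpha d_k)\le f_k(x^k)+\gamma\alpha g_k^Td_k .
\]
\item[(M)] \emph{Model-based step}, for any $\beta_1$. Let $\Delta_k$ be a decrease that is attainable on $f_k$:
\begin{equation}\label{eq:Delta}
c_0\|g_k\|^2\le\Delta_k\le f_k(x^k)-\inf f_k
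\end{equation}
for a constant $c_0>0$. Set $\ell_0=(1-\beta_1)\Delta_0$ and
\[
\ell_k=\beta_1(\ell_{k-1}-\alpha_{k-1}Q_{k-1})+(1-\beta_1)\Delta_k,\qquad
\alpha_k=\min\{\ab,\ell_k/Q_k\},
\]
with $\alpha_k=\ab$ if $Q_k=0$.
\end{enumerate}
Rule (A) is the scheme of \cite{lp} with the RMSProp direction. With momentum, $d_k$ need not be a descent direction for $f_k$, which is why we use (M).

The algorithm does not need to know $c_0$. If the terms are $L$-smooth, the decrease found by an Armijo search along $-g_k$, started at $t_0$, satisfies \eqref{eq:Delta} with $c_0=\gamma\min\{t_0,2\delta(1-\gamma)/L\}$. If $\inf f_k=0$, one may take $\Delta_k=f_k(x^k)$ and $c_0=1/(2L)$. Apart from bias correction, this last choice is the MoMo-Adam method of Schaipp et al.\ \cite{momo}, from which we take the aggregation in (M).

Line searches for adaptive methods were analyzed by Vaswani et al.\ \cite{vaswani2020}. They obtain sublinear rates for AdaGrad and AMSGrad on convex problems, assuming bounded iterates and, for AMSGrad, bounded preconditioners. Those preconditioners are monotone, whereas Adam's forgets. Heavy-ball momentum with Armijo and Polyak steps is studied in \cite{zhang2026}.

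Reddi et al.\ \cite{reddi} showed that rare large gradients can make Adam move in the wrong direction; see also \cite{heilman}. In these examples the noise persists at the solution. Our examples embed the same scalar mechanism in interpolating problems.

Shi et al.\ \cite{shi} and Zhang et al.\ \cite{zhang2022} identified a transition in $\beta_2$. With reshuffling and diminishing steps, they prove convergence under strong growth when $\beta_2$ exceeds a threshold that depends on the number of batches. Divergence for small $\beta_2$ is shown in \cite{zhang2022} on a one-dimensional problem with concave terms. Other analyses assume bounded gradients \cite{defossez} or a variance bound for each coordinate \cite{wang2023}. To our knowledge, matching dependence on $n$ and $\rho$ was not known, even for constant steps.

Our proofs use several known devices. Replacing $v_k$ by its conditional mean and bounding $\sum_k g_k^2/v_k$ by a logarithm come from \cite{ward,defossez}. Bounding the accumulated second moments by the descent term is in the spirit of \cite{faw,wang2023}. Measuring distances in a changing metric is the idea of variable metric quasi-Fej\'er sequences \cite{cv}, although our metric is not assumed to have summable variation.

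\section{The Interpolation Setting}
\label{sec:setting}

Throughout, every $\nabla f_i$ is $L$-Lipschitz and $f^*=\inf f$ is finite. In particular, $\|\nabla f\|^2\le2L(f-f^*)$.

\begin{definition}
The \emph{strong growth condition} (SGC) holds with constant $\rho\ge1$ if $\E\|\nabla f_k(x)\|^2\le\rho\|\nabla f(x)\|^2$ for every fixed $x$.
\end{definition}

\begin{definition}
\emph{Interpolation} holds if the set $X^*$ of minimizers of $f$ is nonempty and each of its points minimizes every $f_i$. The \emph{PL condition} holds with constant $\mu\in(0,L]$ if $2\mu(f-f^*)\le\|\nabla f\|^2$. The condition number is $\kappa=L/\mu$.
\end{definition}

Interpolation and PL give $\frac1N\sum_i\|\nabla f_i\|^2\le2L(f-f^*)\le\kappa\|\nabla f\|^2$. They therefore imply the SGC with
\begin{equation}\label{eq:rho}
\rho=1+(\kappa-1)/b .
\end{equation}
The PL condition also implies \cite{karimi}
\begin{equation}\label{eq:qg}
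f(x)-f^*\ge\tfrac\mu2\operatorname{dist}(x,X^*)^2,\qquad \|\nabla f(x)\|\ge\mu\operatorname{dist}(x,X^*).
\end{equation}

We next collect some bounds that hold along every run of \eqref{eq:adam}. Put
\[
h_k=g_k/p_k,\qquad u_k=\log(1+v_k/\epsilon^2),\qquad \theta=\sqrt{\beta_1}.
\]

\begin{lemma}\label{lem:basic}
We have $p_k\ge\sqrt{\beta_2}\,p_{k-1}$, $|h_k|\le\eta^{-1/2}$, $|d_k|\le2\eta^{-1/2}$ and
\begin{equation}\label{eq:dh}
|d_k|\le\theta|d_{k-1}|+2(1-\theta)|h_k|,\qquad d_k^2\le\theta d_{k-1}^2+4(1-\theta)h_k^2 .
\end{equation}
If $\eta\le1/2$, then also
\begin{equation}\label{eq:log}
h_k^2\le\frac{u_k-u_{k-1}}\eta+\frac{2\beta_2v_{k-1}}{\beta_2v_{k-1}+\epsilon^2}.
\end{equation}
\end{lemma}
\begin{proof}
The first two bounds follow from $v_k\ge\beta_2v_{k-1}$ and $v_k\ge\eta g_k^2$. Next,
\begin{equation}\label{eq:drec}
d_k=\beta_1d_{k-1}\,p_{k-1}/p_k-(1-\beta_1)h_k .
\end{equation}
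Since $\beta_1/\sqrt{\beta_2}\le\theta$ and $1-\beta_1\le2(1-\theta)$, this gives the first inequality in \eqref{eq:dh}. The second follows by convexity, and the bound on $|d_k|$ by induction. Finally,
\[
\eta h_k^2\le\frac{v_k-v_{k-1}}{v_k+\epsilon^2}+\frac{\eta v_{k-1}}{v_k+\epsilon^2}.
\]
Apply $1-1/t\le\log t$ to the first term and $\beta_2\ge1/2$ to the second.
\end{proof}

\section{Properties of the Line Search}
\label{sec:ls}

A step size that depends on the batch is a second source of bias. The next lemma limits it: the step is shortened only when $Q_k$ is small.

\begin{lemma}\label{lem:short}
For each rule there is $\hat L\ge L$, independent of $n,\beta_2,\epsilon,\ab$, such that for all $K$
\[
\sum_{k<K:\ \alpha_k<\ab}Q_k\le\hat L\ab\sum_{k<K}\|d_k\|^2 .
\]
Under (A), moreover, $\alpha_k\ge\alpha_{\rm low}=\min\{\ab,2\delta(1-\gamma)\epsilon/L\}$.
\end{lemma}
\begin{proof}
There is nothing to prove for (C). For (A), smoothness shows that $\alpha$ is accepted whenever
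\begin{equation}\label{eq:accept}
\alpha L\|d_k\|^2\le2(1-\gamma)Q_k .
\end{equation}
Hence $\hat L=L/(1-\gamma)$ works. The lower bound follows from $Q_k\ge\epsilon\|d_k\|^2$.

For (M), we have $m_{k-1}^T(x^k-x^{k-1})=-\alpha_{k-1}Q_{k-1}$, so induction gives
\begin{equation}\label{eq:ell}
\ell_k=(1-\beta_1)\sum_{l\le k}\beta_1^{k-l}\bigl(\Delta_l+g_l^T(x^k-x^l)\bigr).
\end{equation}
Let $S_k=(1-\beta_1)\sum_{l\le k}\beta_1^{k-l}\|x^k-x^l\|^2$. By \eqref{eq:Delta} and the inequalities of Young and Jensen, $\ell_k\ge\frac{c_0}2\|m_k\|^2-\frac{S_k}{2c_0}$. If $\alpha_k<\ab$, then
\[
\ell_k<\ab\|m_k\|\|d_k\|\le\tfrac{c_0}4\|m_k\|^2+\ab^2\|d_k\|^2/c_0,
\]
and so $c_0^2\|m_k\|^2\le2S_k+4\ab^2\|d_k\|^2$. Furthermore,
\[
\sum_{k<K}S_k\le(1-\beta_1)\sum_{i\ge0}i^2\beta_1^i\;\ab^2\sum_{k<K}\|d_k\|^2\le\frac{2\ab^2}{(1-\beta_1)^2}\sum_{k<K}\|d_k\|^2 .
\]
Since $Q_k\le\|m_k\|\|d_k\|$, the Cauchy--Schwarz inequality proves the claim with $\hat L=\max\{L,3/(c_0(1-\beta_1))\}$.
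\end{proof}

For convex terms, the line search also makes progress in the current metric. Write $\|e\|_p^2=\sum_jp_je_j^2$.

\begin{lemma}\label{lem:fejer}
Let the $f_i$ be convex and let interpolation hold. Use (A) with $\gamma>1/2$, or (M). There are $\zeta\ge0$ and $\lambda\in(0,1]$, independent of $\beta_2$ and $x^0$, such that for all $x^*\in X^*$
\[
\|x^{k+1}-x^*\|_{p_k}^2+\zeta\|m_k\|^2\le\|x^k-x^*\|_{p_k}^2+\zeta\|m_{k-1}\|^2-\lambda\Gamma_k,
\]
where $\Gamma_k=\|g_k\|^2+\zeta\|m_{k-1}\|^2$.
\end{lemma}
\begin{proof}
With $e=x^k-x^*$, we have $\|x^{k+1}-x^*\|^2_{p_k}=\|e\|^2_{p_k}-2\alpha_km_k^Te+\alpha_k^2Q_k$.

Under (A), $\gamma\alpha_kQ_k\le f_k(x^k)-f_k(x^*)\le g_k^Te$. Therefore
\begin{equation}\label{eq:fejerA}
\|x^{k+1}-x^*\|^2_{p_k}\le\|e\|^2_{p_k}-(2-1/\gamma)\,\alpha_{\rm low}\bigl(f_k(x^k)-f_k(x^*)\bigr).
\end{equation}
As $f_k(x^k)-f_k(x^*)\ge\|g_k\|^2/(2L)$, the claim holds with $\zeta=0$.

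Under (M), convexity and \eqref{eq:ell} give $m_k^Te\ge\ell_k\ge\alpha_kQ_k$. The squared distance thus decreases by at least $\alpha_k\ell_k$. For every $t\in[0,\ab]$, the definition of $\alpha_k$ gives
\[
\alpha_k\ell_k\ge t\ell_k-t^2Q_k\ge t(1-\beta_1)c_0\|g_k\|^2-t^2\|m_k\|^2/\epsilon .
\]
Take $t=\min\{\ab,(1-\beta_1)c_0\epsilon/4\}$ and $\zeta=t^2/(\epsilon(1-\beta_1))$. By convexity of the squared norm,
\[
(\zeta+t^2/\epsilon)\|m_k\|^2\le\bigl(1-(1-\beta_1)^2\bigr)\zeta\|m_{k-1}\|^2+2t^2\|g_k\|^2/\epsilon .
\]
The claim follows with $\lambda=\min\{(1-\beta_1)^2,\,t(1-\beta_1)c_0/2\}$.
\end{proof}

\section{Conditions on the Memory for Global Convergence}
\label{sec:conv}

In this section the SGC holds and $\eta\le1/2$. The letters $c$ and $C$ denote positive constants that depend only on $\beta_1$ and may change from line to line.

Let $\sigma(x)$ be the vector of standard deviations of the coordinates of $\nabla f_k(x)$. By the triangle inequality in $L^2$, the map $\sigma$ is $L$-Lipschitz. The SGC reads $\|\sigma\|^2\le(\rho-1)\|\nabla f\|^2$. Define
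\begin{gather*}
\sigma_k=\sigma(x^k),\qquad a_k=|G_k|+\sigma_k,\qquad \tilde v_k=\E_kv_k=\beta_2v_{k-1}+\eta(G_k^2+\sigma_k^2),\\
\tilde p_k=\sqrt{\tilde v_k}+\epsilon,\qquad \chi_k=\sqrt{\tilde v_k}/\tilde p_k,\qquad A_k=\sum_jG_{kj}^2/\tilde p_{kj},\\
w_k=\sum_jv_{kj},\qquad \tilde w_k=\E_kw_k,\qquad \varphi(t)=\frac t{\sqrt t+\epsilon}.
\end{gather*}
The function $\varphi$ is increasing and concave, and $\varphi(t)\ge\sqrt t-\epsilon$. Note also that
\begin{equation}\label{eq:A}
A_k\ge\|G_k\|^2/(\sqrt{\tilde w_k}+\epsilon).
\end{equation}

The first lemma takes the place of the covariance assumption of \cite{lp}. Its error term involves only the variance of the gradient, which produces the factor $\rho-1$ in \eqref{eq:intro}.

\begin{lemma}\label{lem:cov}
$\E_k[G_k^Th_k]\ge\frac34A_k-2\sqrt\eta\,\sigma_k^T\E_k[h_k^2]$.
\end{lemma}
\begin{proof}
Fix a coordinate and drop the indices. The numbers $p-\epsilon$ and $\tilde p-\epsilon$ are the norms of $(\sqrt{\beta_2v_{k-1}},\sqrt\eta g,0)$ and $(\sqrt{\beta_2v_{k-1}},\sqrt\eta G,\sqrt\eta\sigma)$. Hence $\E_k(p-\tilde p)^2\le2\eta\sigma^2\le2\sqrt\eta\,\sigma\tilde p$. Since $h=g/\tilde p+h(\tilde p-p)/\tilde p$,
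\[
\E_k[Gh]\ge\frac{G^2}{\tilde p}-\frac{|G|}{\sqrt{\tilde p}}\sqrt{2\sqrt\eta\,\sigma\,\E_kh^2}\ge\frac{3G^2}{4\tilde p}-2\sqrt\eta\,\sigma\,\E_kh^2 .\qedhere
\]
\end{proof}

The error can exceed the descent term at a given iteration, so we compare the two over time. A \emph{stopping time} is a random integer $\tau\ge0$ such that $\{k<\tau\}$ is determined by $B_0,\dots,B_{k-1}$. For bounded $\tau$, write
\[
\Sigma[X_k]=\E\sum_{k<\tau}X_k,\qquad \cA=\Sigma[A_k].
\]
Then $\Sigma[X_k]=\Sigma[\E_kX_k]$.

\begin{lemma}\label{lem:avg}
Let $\nu=\sqrt{2\eta n\rho(\rho-1)}$. Then $\Sigma[\varphi(w_k)]\le\Sigma[\varphi(\tilde w_k)]$, and
\begin{align}
\Sigma[\varphi(\tilde w_k)]+\eta^{-1}\E\varphi(w_{\tau-1})&\le2\rho\cA,\label{eq:avg1}\\
\sqrt\eta\,\Sigma[a_k^T\chi_k]&\le\bigl(\nu+\sqrt{2\eta+2\nu}\bigr)\cA .\label{eq:avg2}
\end{align}
\end{lemma}
\begin{proof}
The first claim is Jensen's inequality. It implies $\Sigma[\varphi(w_{k-1})]\le\Sigma[\varphi(\tilde w_k)]-\E\varphi(w_{\tau-1})$. By the definition of $\tilde w_k$,
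\[
\varphi(\tilde w_k)\le\sqrt{\beta_2}\,\varphi(w_{k-1})+\frac{\eta\,\E_k\|g_k\|^2}{\sqrt{\tilde w_k}+\epsilon}.
\]
Sum this inequality and use $1-\sqrt{\beta_2}\ge\eta/2$ and $\sqrt{\beta_2}\ge1/2$. The left side of \eqref{eq:avg1} is then at most $2\Sigma[\E_k\|g_k\|^2/(\sqrt{\tilde w_k}+\epsilon)]$. The SGC and \eqref{eq:A} give \eqref{eq:avg1}.

Every entry of $\chi_k$ is at most $\sqrt{\tilde w_k}/(\sqrt{\tilde w_k}+\epsilon)$. So the SGC and \eqref{eq:A} give $\sigma_k^T\chi_k\le\sqrt{n(\rho-1)A_k\varphi(\tilde w_k)}$. By Cauchy--Schwarz and \eqref{eq:avg1},
\[
\sqrt\eta\,\Sigma[\sigma_k^T\chi_k]\le\nu\cA .
\]

The argument of the first paragraph also applies to each coordinate of $v_k$. Together with $\sqrt\eta\,\sigma_k\le\sqrt{\tilde v_k}$, it yields
\[
\eta\,\Sigma\Bigl[\sum_j\varphi(\tilde v_{kj})\Bigr]\le2\eta\,\Sigma\Bigl[\sum_j\frac{G_{kj}^2+\sigma_{kj}^2}{\tilde p_{kj}}\Bigr]\le2\eta\cA+2\sqrt\eta\,\Sigma[\sigma_k^T\chi_k]\le(2\eta+2\nu)\cA .
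\]
Since $(|G_k|^T\chi_k)^2\le A_k\sum_j\varphi(\tilde v_{kj})$, we get $\sqrt\eta\,\Sigma[|G_k|^T\chi_k]\le\sqrt{2\eta+2\nu}\,\cA$. This proves \eqref{eq:avg2}.
\end{proof}

We can now prove the sufficient condition. It uses neither convexity nor the PL inequality.

\begin{theorem}\label{th:stable}
Let the $f_i$ be $L$-smooth, let $f$ be bounded below and let the SGC hold. Run \eqref{eq:adam} with rule (C), (A) or (M). There are $c,C>0$, depending only on $\beta_1$, with the following property. Suppose that
\begin{equation}\label{eq:threshold}
\eta\,\bigl(1+n\rho(\rho-1)\bigr)\le c,
\end{equation}
and put
\[
\Theta=\frac{n\rho^2\hat L\ab}{\epsilon\sqrt\eta},\qquad \Xi=C\epsilon\,\Theta\log^2(2+\Theta).
\]
Then every bounded stopping time $\tau$ satisfies
\begin{equation}\label{eq:main}
\E\sum_{k<\tau}\left(\frac{\|G_k\|^2}{\|G_k\|+\epsilon}+\varphi(w_k)\right)\le\frac{C\rho\,(f(x^0)-f^*)}{\ab}+\Xi\Bigl(\E\tau+\frac1\eta\Bigr).
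\end{equation}
In particular, $\limsup_K\frac1K\sum_{k<K}\E\|G_k\|\le\epsilon+\Xi$. If also $\Theta\le c$, then \eqref{eq:main} holds with $\Xi=0$, and $G_k\to0$ almost surely.
\end{theorem}
\begin{proof}
Put $F_0=f(x^0)-f^*$ and
\[
\psi_k=h_k^2+d_{k-1}^2+\chi_k^2,\qquad \cB=\sqrt\eta\,\Sigma[a_k^T\psi_k],\qquad \cD=\Sigma[\|d_k\|^2].
\]

\emph{Step 1: descent.} By smoothness,
\begin{equation}\label{eq:descent}
\frac{\E f(x^\tau)-f(x^0)}{\ab}\le\Sigma[G_k^Td_k]+\Sigma\bigl[\mathbf 1_{\{\alpha_k<\ab\}}|G_k^Td_k|\bigr]+\frac{L\ab}2\cD .
\end{equation}
Since $\tilde p_k\le p_k+\sqrt\eta\,a_k$, Young's inequality gives $|G_k^Td_k|\le\frac14A_k+Q_k+\sqrt\eta\,a_k^Td_k^2$. By Lemma~\ref{lem:short} and $d_k^2\le4\psi_k$, the middle term of \eqref{eq:descent} is at most $\frac14\cA+\hat L\ab\cD+4\cB$.

For the first term, let $e_k=d_{k-1}(p_{k-1}/p_k-1)$. Summation by parts in \eqref{eq:drec} gives
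\[
\sum_{k<\tau}G_k^Td_k=-\sum_{k<\tau}G_k^Th_k+\frac{\beta_1}{1-\beta_1}\Bigl(\sum_{k<\tau}G_k^Te_k+\sum_{k<\tau}(G_{k+1}-G_k)^Td_k-G_\tau^Td_{\tau-1}\Bigr).
\]
As $\eta\le\beta_2$, we have $|p_k-p_{k-1}|\le\sqrt\eta\,(|g_k|+\sqrt{\beta_2v_{k-1}})$. Hence
\[
|e_k|\le\sqrt\eta\,|d_{k-1}|(|h_k|+\chi_k)\le\sqrt\eta\,\psi_k ,
\]
and $\Sigma[G_k^Te_k]\le\cB$. Also $\|G_{k+1}-G_k\|\le L\ab\|d_k\|$. With Lemma~\ref{lem:cov} we obtain
\begin{equation}\label{eq:step1}
\frac\cA2+\frac{\E f(x^\tau)-f^*}{\ab}\le\frac{F_0}{\ab}+C\bigl(\cB+\hat L\ab\cD+\E\|G_\tau\|\|d_{\tau-1}\|\bigr).
\end{equation}

\emph{Step 2: the accumulated bias.} The last term of \eqref{eq:log} is at most $\min\{2u_k,4\chi_k\}$. By \eqref{eq:dh}, $d_{k-1}^2\le4h_k^2-(d_k^2-d_{k-1}^2)/(1-\theta)$. Therefore
\[
\psi_k\le U_k-U_{k-1}+21\chi_k,\qquad\text{where}\quad U_k=\frac{5u_k}\eta-\frac{d_k^2}{1-\theta},\quad U_{-1}=0 .
\]
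We sum by parts again:
\[
\sum_{k<\tau}a_k^T(U_k-U_{k-1})=a_\tau^TU_{\tau-1}+\sum_{k<\tau}(a_k-a_{k+1})^TU_k .
\]
For the boundary term we use $U_{\tau-1}\le5u_{\tau-1}/\eta$ and $\|a_\tau\|\le\sqrt{2\rho}\,\|G_\tau\|$. For the sum we use
\[
\|a_k-a_{k+1}\|\le2L\ab\|d_k\|,\qquad \|U_k\|\le C\bigl(\|u_k\|/\eta+\|d_k\|/\sqrt\eta\bigr).
\]
Together with \eqref{eq:avg2}, these bounds give
\begin{equation}\label{eq:step2}
\cB\le21\bigl(\nu+\sqrt{2\eta+2\nu}\bigr)\cA+C\sqrt{\rho/\eta}\;\E\|G_\tau\|\|u_{\tau-1}\|+\frac{CL\ab}{\sqrt\eta}\bigl(\cD+\Sigma[\|u_k\|^2]\bigr).
\end{equation}
From \eqref{eq:dh} and \eqref{eq:log} we also have
\begin{equation}\label{eq:D}
\cD\le4\eta^{-1}\E\|u_{\tau-1}\|_1+8\,\Sigma[\|u_k\|_1].
\end{equation}

\emph{Step 3: closing the estimate.} Insert \eqref{eq:step2} in \eqref{eq:step1}. If $c$ in \eqref{eq:threshold} is small, the coefficient of $\cA$ on the right is at most $1/4$. By Young's inequality and $\|G_\tau\|^2\le2L(f(x^\tau)-f^*)$, the two terms containing $G_\tau$ sum to at most
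\[
\frac{\E f(x^\tau)-f^*}{\ab}+CL\ab\bigl(\rho\eta^{-1}\E\|u_{\tau-1}\|^2+\cD\bigr).
\]
Define
\[
\Lambda(t)=\log(1+t/\epsilon^2)+\log^2(1+t/\epsilon^2),\qquad \cM[F]=\Sigma[F(w_k)]+\eta^{-1}\E F(w_{\tau-1}).
\]
We have $\|u_k\|_1+\|u_k\|^2\le n\Lambda(w_k)$. Using \eqref{eq:D} and multiplying by $8\rho$, we arrive at
\begin{equation}\label{eq:closed}
2\rho\cA\le C\rho F_0/\ab+C\epsilon\Theta\,\cM[\Lambda].
\end{equation}

We claim that $C\epsilon\Theta\Lambda\le\varphi/2+\Xi$ when the constant in $\Xi$ is large. Let $s=\sqrt t/\epsilon$, so that $\varphi(t)=\epsilon s^2/(1+s)$ and $\Lambda(t)\le C\sqrt s$. If $s$ exceeds a large multiple of $(1+\Theta)^2$, then $C\epsilon\Theta\Lambda(t)\le\varphi(t)/2$. Otherwise $\Lambda(t)\le C\log^2(2+\Theta)$. This proves the claim. Since also $\Lambda(t)\le Cs^2/(1+s)$, the claim holds with $\Xi=0$ when $\Theta$ is small.

Lemma~\ref{lem:avg} gives $\cM[\varphi]\le2\rho\cA$, so \eqref{eq:closed} becomes
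\[
\rho\cA\le C\rho F_0/\ab+\Xi(\E\tau+1/\eta).
\]
Comparing $\|G_k\|^2$ with $\tilde w_k$ and using \eqref{eq:A}, we find $\varphi(\|G_k\|^2)\le A_k+\varphi(\tilde w_k)$. The left side of \eqref{eq:main} is thus at most $5\rho\cA$. This proves \eqref{eq:main} after enlarging $C$. The remaining statements follow by taking $\tau=K\to\infty$.
\end{proof}

\begin{remark}
Condition \eqref{eq:threshold} does not involve $N$, $L$, $\ab$ or $\epsilon$, and $\Xi$ depends on $\epsilon$ only through a logarithm. Under interpolation and PL, \eqref{eq:rho} shows that \eqref{eq:threshold} holds when $\eta$ is below a constant and $b/\eta\ge Cn\kappa(1+\kappa/b)$.
\end{remark}

A large constant step cannot give exact convergence in general. On $f(x)=Lx^2/2$, with $\beta_1=0$ and $\ab>2\epsilon/L$, the minimizer is repelling. For convex terms the line search removes this restriction. Theorem~\ref{th:stable} keeps the metric bounded on average, so the progress in Lemma~\ref{lem:fejer} outweighs the losses caused by changing the metric.

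\begin{theorem}\label{th:linear}
Let the $f_i$ be convex and $L$-smooth, and let interpolation and the PL condition hold. Use (A) with $\gamma>1/2$, or (M) with any $\beta_1<1$. For all $\ab,\epsilon>0$ there is $\eta_0>0$, independent of $x^0$, such that for $\eta\le\eta_0$ the iterates almost surely converge R-linearly to a minimizer. Under (A), almost surely,
\[
\limsup_{k\to\infty}\bigl(f(x^k)-f^*\bigr)^{1/k}\le1-\Bigl(1-\frac1{2\gamma}\Bigr)\mu\min\Bigl\{\frac\ab\epsilon,\frac{2\delta(1-\gamma)}L\Bigr\}.
\]
\end{theorem}
\begin{proof}
Take $\zeta,\lambda,\Gamma_k$ from Lemma~\ref{lem:fejer} and put $\mu_1=\min\{1,\mu\}$. As $\eta\to0$, we have $\eta\,\Xi=O(\sqrt\eta\log^2(1/\eta))$. Choose $\eta_0\le1-\beta_1$ so that every $\eta\le\eta_0$ satisfies \eqref{eq:threshold} and
\begin{equation}\label{eq:eta0}
n\eta\,(1+2\epsilon+\Xi)<\lambda\mu_1^2 .
\end{equation}
Let $R_k=\operatorname{dist}(x^k,X^*)$ and define
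\begin{gather*}
W_k=\min_{x^*\in X^*}\|x^k-x^*\|^2_{p_{k-1}}+\zeta\|m_{k-1}\|^2,\qquad Z_k=R_k^2+\zeta\|m_{k-1}\|^2,\\
\pi_k=1+\epsilon+\sqrt{w_k},\qquad \varrho_k=\max\bigl\{1,\max_jp_{kj}/p_{k-1,j}\bigr\}.
\end{gather*}
Let $W_k'$ be defined like $W_k$, with $p_k$ in place of $p_{k-1}$. Then
\begin{equation}\label{eq:W}
W_{k+1}\le W_k'-\lambda\Gamma_k,\qquad W_k'\le\min\{\varrho_kW_k,\pi_kZ_k\},\qquad \epsilon R_k^2\le W_k\le\pi_{k-1}Z_k .
\end{equation}
By Jensen's inequality and \eqref{eq:qg}, $\E_k\sqrt{\Gamma_k}\ge\mu_1\sqrt{Z_k}$.

\emph{Step 1: the iterates come arbitrarily close to $X^*$.} Fix $\omega>0$. Let $\tau_\omega$ be the first $k$ with $\pi_{k-1}^2W_k\le\omega$, and let $\tau=\min\{\tau_\omega,K\}$. The steps have bounded length, so $\pi_k=O(K)$ for $k\le K$, with a deterministic constant. By Lemma~\ref{lem:basic}, all the terms in the double sum below are nonnegative, and
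\[
\sum_{k<\tau}\log\varrho_k\le\sum_{k<\tau}\sum_j\log\frac{p_{kj}}{\sqrt{\beta_2}\,p_{k-1,j}}\le n\eta\tau+O(\log K).
\]
For $k<\tau$, \eqref{eq:W} gives
\[
\frac{\lambda\Gamma_k}{\pi_kZ_k}\le\min\Bigl\{1,\ \log\frac{\varrho_kW_k}{W_{k+1}}\Bigr\}.
\]
Use the first bound for $k=\tau-1$ and the second for earlier $k$. Since $W_{\tau-1}>\omega/\pi_{\tau-2}^2$ when $\tau\ge1$, we get
\[
\lambda\,\Sigma[\Gamma_k/(\pi_kZ_k)]\le n\eta\,\E\tau+O(\log K).
\]
Theorem~\ref{th:stable} gives $\Sigma[\pi_k]\le(1+2\epsilon+\Xi)\E\tau+O(1)$. By Cauchy--Schwarz,
\[
\lambda\mu_1^2(\E\tau)^2\le\lambda\,\Sigma\bigl[\sqrt{\Gamma_k/Z_k}\bigr]^2\le\bigl(n\eta\,\E\tau+O(\log K)\bigr)\bigl((1+2\epsilon+\Xi)\E\tau+O(1)\bigr).
\]
Divide by $K^2$ and let $K\to\infty$. Since $\E\tau/K\to\mathbb P(\tau_\omega=\infty)$, condition \eqref{eq:eta0} forces this probability to be zero.

\emph{Step 2: once close, they converge.} Interpolation gives $\|g_k\|\le LR_k$, and hence $\varrho_k\le1+LR_k/\epsilon$. By \eqref{eq:W},
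\begin{equation}\label{eq:super}
\E_kW_{k+1}\le\bigl(1+LR_k/\epsilon-\lambda\mu_1^2/\pi_{k-1}\bigr)W_k .
\end{equation}
Fix $\omega_0>0$ with $L\sqrt{\omega_0/\epsilon}\le\min\{1,\epsilon\lambda\mu_1^2/2\}$, and let $\omega<\omega_0/4$. Condition on the history before iteration $\tau_\omega$, and put $\bar\pi=2\pi_{\tau_\omega-1}$.

As long as $\bar\pi^2W_k\le\omega_0$, the sampled gradients have norm at most one, so $\pi_{k-1}\le\bar\pi$. The factor in \eqref{eq:super} is then at most $1-\lambda\mu_1^2/(2\bar\pi)$. By the maximal inequality for nonnegative supermartingales, $\bar\pi^2W_k$ ever exceeds $\omega_0$ after $\tau_\omega$ with probability at most $4\omega/\omega_0$. Outside this event, the supermartingale convergence theorem shows that $W_k(1-\lambda\mu_1^2/(2\bar\pi))^{-k}$ is almost surely bounded.

Since $\omega$ is arbitrary, $W_k$ decays geometrically almost surely. The same then holds for $R_k,g_k,m_k,d_k$ and $w_k$. Hence $x^k$ converges R-linearly to a point of $X^*$.

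Under (A), \eqref{eq:fejerA} and \eqref{eq:qg} allow us to replace the factor in \eqref{eq:super} by the positive number
\[
1+\frac{LR_k}\epsilon-\Bigl(1-\frac1{2\gamma}\Bigr)\frac{\mu\,\alpha_{\rm low}}{\epsilon+\sqrt{w_{k-1}}}.
\]
These factors converge to the stated bound. Dividing $W_k$ by the product of the first $k$ factors gives a nonnegative supermartingale, which is almost surely bounded. We conclude with $f(x^k)-f^*\le LW_k/(2\epsilon)$.
\end{proof}

For every $\ab\ge\epsilon/L$, the asymptotic factor under (A) is $1-\Omega(1/\kappa)$, as for SGD with the Armijo search.

\section{Sharpness of the Condition on the Memory}
\label{sec:sharp}

We now allow any $\beta_2\in(0,1)$ and $\beta_1\le\beta_2$. Both constructions rest on the following quantitative form of the mechanism in \cite{reddi}.

\begin{lemma}\label{lem:spike}
Let $M\ge1$ and $T=T(M)=\lceil2\eta^{-1}\log(100M)\rceil$. There is $J_0=J_0(M,\beta_1,\beta_2)$ with the following property. Consider one coordinate, an interval $I$ of $J\ge J_0$ iterations, and a number $a\ge100\epsilon$. Suppose that
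\begin{enumerate}[(a)]
\item $|m|,\sqrt v\le Ma$ just before $I$, and $|g_k|\le Ma$ for all $k\in I$;
\item $-g_k\in[0.98a,1.04a]$ for all $k\in I$, with at most $J/(20T)$ exceptions.
\end{enumerate}
Then $\sum_{k\in I}d_k\ge0.8J$.
\end{lemma}
\begin{proof}
We have $\beta_2^{T/2}M\le0.01$, and $|m_k|,\sqrt{v_k}\le Ma$ throughout $I$. Suppose that iterations $k-T+1,\dots,k$ lie in $I$ and are not exceptional. Then $-m_k\ge0.97a$ and $p_k\le1.06a$, so $d_k\ge0.9$. There are at least $0.95J-T$ such $k$.

To bound the negative parts of the other $d_k$, unroll \eqref{eq:drec} back to the start of $I$. Nonexceptional gradients contribute positively. An exceptional $g_l$ contributes at least $-(1-\beta_1)\theta^{k-l}\eta^{-1/2}$ to $d_k$, hence at least $-2\eta^{-1/2}\ge-T$ in total. The initial state contributes at least $-2\eta^{-1/2}/(1-\theta)$ in total. Therefore
\[
\sum_{k\in I}d_k\ge0.9(0.95J-T)-0.05J-\frac{2}{\sqrt\eta\,(1-\theta)}=0.805J-O(1).\qedhere
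\]
\end{proof}

Both proofs end with the same \emph{block argument}. The iterations are divided into blocks of length $J$. Blocks are independently good or bad, and the probability of a bad block tends to zero as $J\to\infty$. While a certain function of the iterate exceeds a given level, it gains at least $c_1\ab J$ in a good block. It loses at most $c_2\ab J$ during any block, where $c_1,c_2>0$ do not depend on $J$.

For large $J$, the function therefore dominates a random walk with positive drift until it falls to that level. Such a walk grows linearly and has an almost surely finite minimum. So, for any $q<1$, a start above the level by a large enough multiple of $\ab$ ensures that, with probability at least $q$, the function never falls to the level and grows at least linearly.

The first construction matches Theorem~\ref{th:stable} in both $n$ and $\rho$.

\begin{theorem}\label{th:sharp}
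There is an absolute constant $C_*$ with the following property. Let $n\ge2$, $\rho>1$, $\epsilon>0$ and
\[
\eta\,n\rho(\rho-1)\ge C_*\log(2/\eta).
\]
Then there is a problem \eqref{eq:problem} with smooth nonnegative terms that satisfies interpolation and, for $b=1$, the SGC with constant $\rho$, and on which rule (C) diverges. Precisely, for all $q<1$ and $\hat\alpha>0$ there is $x^0$ such that, for each $\ab\le\hat\alpha$, with probability at least $q$ we have $f(x^k)\to\infty$ and $\inf_k\|G_k\|>0$.
\end{theorem}
\begin{proof}
Choose an integer $M_1=O(\eta^{-1}\log(2/\eta))$ with $M_1\ge80\,T(2M_1)$. For $C_*$ large, $(n-1)\rho(\rho-1)\ge4800M_1$. Let $M_2=\lceil\rho/4\rceil$, so that $M_2-1\le(\rho-1)/3$. Write $x=(y,z)\in\R^{n-1}\times\R$, let $\bar y$ be the mean of the entries of $y$, and put
\[
A=10/\sqrt{M_2},\qquad r(x)=A\bar y-z .
\]
Let $H_M(t)=\sum_{l\in\mathbb Z}\max\{0,1-|t-lM|\}$. The numbers $H_M(t-i)$, $i=1,\dots,M$, sum to one. Only the residues $i\equiv\lfloor t\rfloor,\lfloor t\rfloor+1$ modulo $M$ can give nonzero values. For $i\le M_1$ and $j\le M_2$, define
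\[
\phi_{ij}(x)=2A\int_0^{\bar y}\bigl(M_1H_{M_1}(t-i)-1\bigr)dt-\int_0^z\bigl(M_2H_{M_2}(t-j)-1\bigr)dt .
\]
These functions are periodic in $(\bar y,z)$, have Lipschitz gradients and average to zero. The average of $\|\nabla\phi_{ij}\|^2$ is at most
\[
\frac{4A^2M_1}{n-1}+M_2-1\le\frac{1600M_1}{\rho(n-1)}+\frac{\rho-1}3\le\frac23(\rho-1).
\]

Let $F(t)=t^2/2$ for $|t|\le1$ and $F(t)=|t|-1/2$ otherwise. Let $\vartheta:\R\to[0,1]$ be smooth, equal to zero below $r_0$ and to one above $2r_0$, with $|\vartheta'|\le2/r_0$. The $M_1M_2$ terms of the problem are
\[
f_{ij}=S\bigl(F(r)+\vartheta(r)\phi_{ij}\bigr),
\]
where $S$ is chosen so that $a=SA/(n-1)\ge100\epsilon$. Their average is $f=SF(r)$. For large $r_0$ they are nonnegative, and they vanish where $r=0$. Their gradients coincide where $r\le r_0$. Elsewhere $\|\nabla f\|\ge S$, while the root mean square noise is at most $S(\sqrt{2(\rho-1)/3}+O(1/r_0))$. So the SGC holds for large $r_0$.

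In the region $r\ge2r_0$, for every $l$,
\[
\partial_{y_l}f_{ij}=a\bigl(2M_1H_{M_1}(\bar y-i)-1\bigr),\qquad \partial_zf_{ij}=-SM_2H_{M_2}(z-j).
\]
Call an iteration a $y$-hit if the sampled $i$ is one of the two residues associated with the current $\bar y$. Define $z$-hits in the same way. The conditional law of this pair of indicators does not depend on the past, so the pairs are independent over time. Call a block good if it has at most $4J/M_1$ $y$-hits and at most $4J/M_2$ $z$-hits. This has probability tending to one as $J\to\infty$.

Consider a good block, with all iterates so far in the region. By Lemma~\ref{lem:spike} with $M=2M_1$, $\bar y$ increases by at least $0.8\ab J$. In the coordinate $z$, the sum of $h_k^2$ over the block is at most $2J+O(1)$. This follows from \eqref{eq:log} and bounded gradients if $\eta\le1/2$, and from $h_k^2\le2$ otherwise. By \eqref{eq:dh} and Cauchy--Schwarz, for large $J$ this coordinate moves by at most
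\[
\ab\Bigl(2\sqrt{(4J/M_2)(2J+O(1))}+O(1)\Bigr)\le6\ab J/\sqrt{M_2}.
\]
Thus $r$ gains at least $2\ab J/\sqrt{M_2}$. Losses in any block are controlled by $|d_k|\le2\eta^{-1/2}$, and the block argument applies to $r$.
\end{proof}

When $\ab\le2(1-\gamma)\epsilon/L$, rule (A) never backtracks, so it diverges on this problem too.

The dependence on $n$ is not caused by nonconvexity or by poor conditioning. Let $n=N+1$ and $x=(y,z)\in\R^N\times\R$. Put $\xi=y-\bar y\mathbf 1$ and consider the least squares terms
\begin{equation}\label{eq:lsq}
f_i(x)=\frac12r_i(x)^2+\frac12\|\xi\|^2,\qquad r_i(x)=2y_i-z+\frac{\xi_i}{1000}.
\end{equation}
Their average is
\[
f(x)=\tfrac12(2\bar y-z)^2+\tfrac12\bigl(1+2.001^2/N\bigr)\|\xi\|^2 .
\]
All terms vanish on the line spanned by $(\mathbf 1,2)$. The nonzero eigenvalues of $\nabla^2f$ exceed one, and $\|\nabla^2f_i\|\le2.001^2+2<7$. So interpolation and the PL condition hold, with $\kappa\le7$ for every $N$. To describe the starting points, define
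\[
s(x)=2\min_jy_j-z,\qquad \operatorname{osc}(x)=\max_jy_j-\min_jy_j,\qquad \Psi=\min\{s,\ 2s-200\operatorname{osc}\}.
\]
For example, $\Psi(x)=t$ when all the entries of $x$ equal $t>0$.

\begin{theorem}\label{th:ls}
There is an absolute constant $c_*>0$ with the following property. Suppose that
\begin{equation}\label{eq:window}
\frac b\eta\le\frac{c_*N}{\log(2/\eta)},
\end{equation}
and run \eqref{eq:adam} on \eqref{eq:lsq} with rule (C), (A) or (M). For every $q<1$ there is $R$, independent of $\ab$ and $\epsilon$, such that $\Psi(x^0)\ge R(\ab+\epsilon)$ implies
\[
\mathbb P\Bigl(\liminf_{k\to\infty}f(x^k)/k^2>0\Bigr)\ge q .
\]
\end{theorem}
\begin{proof}
Let $M=2200N/b$, $T=T(M)$ and $D=2\eta^{-1/2}$. We have $T\le3\eta^{-1}\log(220000N/b)$, and $t\log(220000/t)$ is increasing on $(0,1]$. Hence \eqref{eq:window} gives $2b/N\le1/(20T)$ when $c_*$ is small.

Call a block good if no index belongs to more than $2Jb/N$ of its batches. This has probability tending to one as $J\to\infty$. During any block, $\Psi$ changes by at most $406D\ab J$. Fix a large $J$. It suffices to show that $\Psi$ gains at least $\ab J/2$ in a good block, provided $\Psi/(\ab+\epsilon)$ is large at the first iterate $x=x^{k_0}$ of the block. The block argument then proves the theorem, because $f\ge\Psi^2/2$ where $\Psi\ge0$.

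Below, $s$, $\operatorname{osc}$, $\xi$ and $r_i$ are evaluated at $x$. Constants in $O(\cdot)$ may depend on $J$, but not on $x,k_0,\ab,\epsilon$. Since $\Psi>0$, we have $\operatorname{osc}\le s/100$. So every $r_i$, and every batch mean $r_B$ of the $r_i$, lies in $[0.99s,1.03s]$. The loss $f_B$ of a batch $B$ has, at $x$, the derivatives
\begin{equation}\label{eq:frozen}
\partial_zf_B=-r_B,\qquad \partial_{y_j}f_B=\xi_j-\frac{r_B}{1000N}+\frac{2.001\,r_j}b\,\mathbf 1_{\{j\in B\}} .
\end{equation}
For every $l$, $\|g_l-\nabla f_{B_l}(x)\|=O(\ab|l-k_0|)$. The weights in \eqref{eq:adam} decay geometrically. Thus, just before and during the block, $g_k$, $m_k$ and $\sqrt{v_k}$ are within $O(\ab)$ of the values obtained by evaluating all past gradients at $x$.

\emph{All steps equal $\ab$.} The $z$-entry of $g_k$ is at most $-0.98s$. Under (A), this gives $Q_k\ge s/2$, so \eqref{eq:accept} holds for $\alpha=\ab$. Under (M), it gives $\ell_k\ge(1-\beta_1)c_0s^2/2$, whereas $\ab Q_k=O(\ab s)$.

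\emph{The smallest entry of $y$ gains $0.8\ab J$.} Entries that start more than $2D\ab J$ above the minimum end at least $D\ab J$ above its initial value. For any other entry, $\xi_j\le2D\ab J$. Put
\[
a=\frac s{1000N}-\xi_j\ge\frac{0.99\,s}{1000N}.
\]
By \eqref{eq:frozen}, the $j$th entry of $-g_k$ lies in $[0.98a,1.04a]$ when $j\notin B_k$. When $j\in B_k$, the additional term is at most $2.1s/b\le2122Na/b$. Both hypotheses of Lemma~\ref{lem:spike} hold, so $y_j$ gains at least $0.8\ab J$.

\emph{The coordinate $z$ gains at most $1.1\ab J$.} After the first $T$ iterations of the block, its moments satisfy $|m_k|\le1.04s$ and $\sqrt{v_k}\ge0.98s$. Its gain is therefore at most $\ab(1.07J+DT)$.

It follows that $s$ gains at least $\ab J/2$. If $\operatorname{osc}<s/300$, then $\Psi=s$ at both ends of the block, and we are done.

Otherwise $\max_j\xi_j\ge\operatorname{osc}/N\ge s/(300N)$. For every entry within $D\ab J$ of the maximum of $y$, all the derivatives in \eqref{eq:frozen} with respect to that entry are then at least $s/(500N)$. These entries have positive first moments, so they decrease during the block. No other entry can pass the initial maximum. Thus $\operatorname{osc}$ does not increase, and $\Psi$ again gains at least $\ab J/2$.
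\end{proof}

\begin{remark}
For \eqref{eq:lsq}, formula \eqref{eq:rho} gives $\rho(\rho-1)\le42/b$, so Theorem~\ref{th:stable} applies when $b/\eta\ge Cn$. On this family, and for fixed $\beta_1$, the transition therefore occurs when the number $b/\eta$ of samples in the window is between constant multiples of $n/\log(2/\eta)$ and $n$.
\end{remark}

\begin{remark}
Suppose that $b$ divides $N$ and the data are visited in epochs, with or without reshuffling. Every block made of whole epochs is good. The divergence in Theorem~\ref{th:ls} then holds for every ordering of the data.
\end{remark}

\section{Conclusions}
\label{sec:conc}

Under strong growth, and for fixed $\beta_1$, the memory that Adam needs in the worst case is of order $1+n\rho(\rho-1)$, up to a logarithmic factor. The line searches studied here do not remove its dependence on the dimension. In Theorem~\ref{th:ls}, every step of rule (A) passes the Armijo test while the training loss tends to infinity. With a long enough memory, they do provide linear convergence on convex interpolating PL problems for any maximal step.

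We have not determined whether the logarithmic gap can be closed, or whether Theorem~\ref{th:linear} already holds under \eqref{eq:threshold}. We also do not know whether the quadratic dependence on $\rho$ is necessary for convex terms. Finally, our divergence results concern the unmodified Adam direction. They do not cover schemes that switch to the stochastic gradient when a safeguard fails, as proposed in \cite{lp}.

\end{document}
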